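\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\anom}{\mathfrak{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tpos}{\mathsf{T}}
\DeclareMathOperator{\Var}{Var}

\title{Compressed Anomaly Detection by Exchanging Two Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a random vector with a few anomalous coordinates, each sample of which is seen only through a fresh Gaussian sensing matrix. Durgin et al.\ proved that the one-step greedy algorithm finds these coordinates as the number of samples grows, even from one measurement per sample. Earlier arguments evaluate the mean of the algorithm's test statistics. We give a proof that avoids this calculation. The expected difference of two statistics is a quadratic form in the signal. Exchanging two columns of the sensing matrix shows that this form vanishes whenever the two signal entries agree up to sign. It is therefore a multiple of the difference of their squares, and the multiple is positive by the Cauchy--Schwarz inequality. The proof applies to all signals with finite second moments, and it also yields the companion guarantee for signals with an unknown mean.
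\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic task in anomaly detection is to decide which few members of a large family of random variables are distributed differently from the rest. Cho, Xu and Lai~\cite{CXL} showed that it can pay to observe linear combinations of the variables in place of the variables themselves. Durgin, Grotheer, Huang, Li, Ma, Needell and Qin~\cite{DGH} approached this task with algorithms that Baron et al.~\cite{BWDSB} had designed for jointly sparse signals. Their main theorem~\cite[Theorem~1]{DGH} states that the \textit{one-step greedy algorithm} (OSGA) asymptotically separates $\calN(\mu_2,\sigma_2^2)$ variables from $\calN(0,\sigma_1^2)$ variables whenever $\mu_2^2+\sigma_2^2>\sigma_1^2$, with any number $M\geq1$ of Gaussian measurements per sample. From it they derive a guarantee for the \textit{Transpose Estimation of Common Component} (TECC) algorithm, which allows unknown means~\cite[Theorem~2]{DGH}.

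OSGA scores the index $n$ by a sample mean of $\langle\Phi X,\Phi_n\rangle^2$, where $X$ is the signal and $\Phi_n$ is the $n$th column of the sensing matrix $\Phi$. Given the Law of Large Numbers, the whole problem is to show that anomalous indices have the larger expected score. The proof in~\cite{DGH}, adapted from~\cite{BWDSB}, expands the square into $N^2$ terms, where $N$ is the signal length. It checks that three kinds of cross-terms vanish, inserts two Gaussian moment formulas, and totals the result once for a prevalent index and once for an anomalous one.

The same expectation has been evaluated elsewhere. Pourkamali-Anaraki~\cite[Theorem~1]{PA} computes the whole second-moment matrix of $\Phi^\tpos\Phi v$, for a fixed vector $v$, entry by entry. Azizyan, Krishnamurthy and Singh~\cite[Section~3]{AKS} treat random orthogonal projections by means of the Beta distribution. Ramesh, Murthy and Tyagi, on the way to finite-sample bounds for sparse signals, give one calculation for independent centered signal entries~\cite[Lemma~1]{RMT1} and another for fixed signals~\cite[Section~3.1]{RMT2}. The latter conditions on one column, finds the conditional law of the inner product, and averages over the column. It is the shortest earlier route to the theorem that we know, and we compare it with ours in Section~\ref{sec:gaussian}.

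We ask instead when two expected scores are \textit{tied}. Symmetry forces a tie between the indices $i$ and $j$ on the two hyperplanes $v_i=\pm v_j$, and two hyperplanes of zeros determine a quadratic form up to a constant. Only the sign of that constant is then needed. Both devices have precedents. Recovering a polynomial from the zeros that symmetry forces on it is the classical way to evaluate the Vandermonde determinant. Invariance is a standard tool for moments of Wishart matrices (see, e.g.,~\cite{CF}), and Qi and Hughes~\cite{QH} studied randomly projected data through reflections and rotations that fix the data vector. We have not seen the two devices combined to analyze OSGA.

\subsection{Contributions}
Our contribution is a simpler proof of~\cite[Theorem~1]{DGH}. It involves no cross-terms, no conditional law and no moment formula, and it does not treat prevalent and anomalous indices separately. The identity~\eqref{eq:factor} at its center also follows from the calculations cited above, so what we offer is the derivation. We deduce~\cite[Theorem~2]{DGH} as well, taking into account that TECC estimates the mean from the data that it then scores. At no extra cost, both results hold almost surely, and for signals that need be neither Gaussian nor independent across coordinates.

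\subsection{Organization}
Section~\ref{sec:method} contains the model, the two algorithms and the proofs. Section~\ref{sec:examples} compares the argument with the direct Gaussian calculation and applies it to other sensing matrices. Section~\ref{sec:conclusion} concludes, and the Appendix lists the notation.

\section{Method}
\label{sec:method}

We first fix the observation model. The signal length $N$, the number $M\geq1$ of measurements per time-step, and the unknown set $\anom\subset\{1,\ldots,N\}$ of anomalous indices stay fixed while the number $T$ of time-steps grows. The size $K=|\anom|$ is known, and we may assume $0<K<N$.

\begin{definition}[Mixed observations]
Let $X\in\R^N$ be a random vector with $\E\|X\|^2<\infty$, and let $\Phi$ be a random $M\times N$ matrix independent of $X$. Let $(x_t,\phi_t)$, $t\geq1$, be independent copies of $(X,\Phi)$. At time $t$ we observe $\phi_t$ and $y_t=\phi_tx_t$.
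\end{definition}

We write $\Phi_n$ and $\phi_{t,n}$ for the $n$th columns of $\Phi$ and $\phi_t$.

\subsection{Algorithms}
Both algorithms originate in~\cite{BWDSB}, and we use them in the form analyzed in~\cite{DGH}.

\subsubsection{OSGA}
OSGA forms the statistics
\[
\xi_n=\frac1T\sum_{t=1}^T\langle y_t,\phi_{t,n}\rangle^2,\qquad 1\leq n\leq N,
\]
and returns the indices of the $K$ largest. It succeeds as soon as $\xi_i>\xi_j$ for all $i\in\anom$ and $j\notin\anom$.

\subsubsection{TECC}
TECC estimates the mean of the signal by
\[
\widehat{c}_T=\frac1{TM}\sum_{t=1}^T\phi_t^\tpos y_t,
\]
and then runs OSGA with $y_t-\phi_t\widehat{c}_T$ in place of $y_t$.

\subsection{Theoretical Guarantees}
The first theorem says that OSGA eventually orders the coordinates by their second moments.

\begin{theorem}[cf.\ {\cite[Theorem~1]{DGH}}]
\label{thm:osga}
Let $M\geq1$ and let $\Phi$ have i.i.d.\ $\calN(0,1)$ entries. Suppose that $\E[X_i^2]>\E[X_j^2]$ for all $i\in\anom$ and $j\notin\anom$. Then, almost surely, OSGA returns $\anom$ for all large $T$. In particular, its success probability tends to one as $T\to\infty$.
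\end{theorem}

The theorem of~\cite{DGH} is the case of independent coordinates with $X_i\sim\calN(\mu_2,\sigma_2^2)$ for $i\in\anom$ and $X_j\sim\calN(0,\sigma_1^2)$ for $j\notin\anom$. Our hypothesis then reads $\mu_2^2+\sigma_2^2>\sigma_1^2$, which is exactly theirs.

\begin{proof}
Fix $i\in\anom$ and $j\notin\anom$, and consider the quadratic form
\[
f(v)=\E\big[\langle\Phi v,\Phi_i\rangle^2-\langle\Phi v,\Phi_j\rangle^2\big],\qquad v\in\R^N.
\]
Suppose that $v_i=sv_j$ with $s=\pm1$. The exchange of columns
\begin{equation}
\label{eq:swap}
(\Phi_i,\Phi_j)\longmapsto(s\Phi_j,s\Phi_i)
\end{equation}
preserves the law of $\Phi$, leaves $\Phi v$ unchanged, and interchanges the two squares. Hence $f(v)=-f(v)=0$. By the factor theorem, both $v_i-v_j$ and $v_i+v_j$ divide $f$. Since $f$ is quadratic,
\begin{equation}
\label{eq:factor}
f(v)=\kappa\,(v_i^2-v_j^2)
\end{equation}
for a constant $\kappa$. Taking $v=e_i$ and applying the Cauchy--Schwarz inequality gives
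\begin{equation}
\label{eq:kappa}
\kappa=\E\big[\|\Phi_i\|^4-\langle\Phi_i,\Phi_j\rangle^2\big]
\geq\E\big[\|\Phi_i\|^4-\|\Phi_i\|^2\|\Phi_j\|^2\big]
=\Var\big(\|\Phi_i\|^2\big)>0.
\end{equation}
Now $\xi_i-\xi_j$ is an average of i.i.d.\ terms, which are integrable because $\E[\|\Phi\|_F^4\|X\|^2]<\infty$. By the Strong Law of Large Numbers and the independence of $X$ and $\Phi$,
\[
\xi_i-\xi_j\longrightarrow\E[f(X)]=\kappa\big(\E[X_i^2]-\E[X_j^2]\big)>0\qquad\text{almost surely.}
\]
There are finitely many pairs $(i,j)$, so the theorem follows.
\end{proof}

The second theorem says that TECC eventually orders the coordinates by their variances.

\begin{theorem}[cf.\ {\cite[Theorem~2]{DGH}}]
\label{thm:tecc}
Let $M\geq1$ and let $\Phi$ have i.i.d.\ $\calN(0,1)$ entries. Suppose that $\Var(X_i)>\Var(X_j)$ for all $i\in\anom$ and $j\notin\anom$. Then, almost surely, TECC returns $\anom$ for all large $T$. In particular, its success probability tends to one as $T\to\infty$.
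\end{theorem}

This includes the case treated in~\cite{DGH}, where the anomalous and prevalent laws are $\calN(\mu_2,\sigma_2^2)$ and $\calN(\mu_1,\sigma_1^2)$ with $\sigma_2^2>\sigma_1^2$. Theorem~\ref{thm:osga} cannot be applied directly to the signals $x_t-\widehat{c}_T$, because $\widehat{c}_T$ depends on all the signals and sensing matrices. We therefore keep the center as a free variable until the last line.

\begin{proof}
Fix $i\in\anom$ and $j\notin\anom$, and let $f$ and $\kappa>0$ be as in~\eqref{eq:factor} and~\eqref{eq:kappa}, which do not involve $X$. For $c\in\R^N$, let $p_T(c)$ be the value of $\xi_i-\xi_j$ when each $y_t$ is replaced by $y_t-\phi_tc=\phi_t(x_t-c)$. This is a polynomial in $c$ of degree at most two, and its coefficients are averages of i.i.d.\ integrable terms. Almost surely they converge to the coefficients of the polynomial $\E[f(X-c)]$. The Strong Law also gives
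\[
\widehat{c}_T\longrightarrow\tfrac1M\E[\Phi^\tpos\Phi]\,\E[X]=\E[X]\qquad\text{almost surely,}
\]
since $\E[\Phi^\tpos\Phi]=MI_N$. The value of a polynomial of degree at most two is jointly continuous in its coefficients and its argument. Thus, almost surely,
\[
p_T(\widehat{c}_T)\longrightarrow\E\big[f(X-\E[X])\big]=\kappa\big(\Var(X_i)-\Var(X_j)\big)>0
\]
for each of the finitely many pairs $(i,j)$.
\end{proof}

\section{Examples}
\label{sec:examples}
The proofs are now complete. This section shows what they leave out of the earlier calculations, first for Gaussian sensing matrices and then for others.

\subsection{Gaussian Sensing Matrices}
\label{sec:gaussian}
In our notation, the calculation of~\cite[Section~3.1]{RMT2} runs as follows. One splits $\Phi v$ into $v_n\Phi_n$ and a Gaussian vector independent of $\Phi_n$. Given $\Phi_n$, the inner product $\langle\Phi v,\Phi_n\rangle$ is then normal, with mean $v_n\|\Phi_n\|^2$ and variance $(\|v\|^2-v_n^2)\|\Phi_n\|^2$. The chi-square moments $\E\|\Phi_n\|^2=M$ and $\E\|\Phi_n\|^4=M(M+2)$ yield
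\[
\E\big[\langle\Phi v,\Phi_n\rangle^2\big]=M\|v\|^2+M(M+1)v_n^2 .
\]
This agrees with~\eqref{eq:factor} and identifies $\kappa=M(M+1)$, the constant found in~\cite{DGH}.

That calculation is already short. Still, it has to find the contribution of every other column to each score, and only afterwards does the common term $M\|v\|^2$ cancel. The exchange~\eqref{eq:swap} never touches the remaining $N-2$ columns, and the count of degrees shows that their coefficients cannot appear in $f$. The only signal at which $f$ is written out is $e_i$.

\subsection{Other Sensing Matrices}
The conditional calculation depends on the independence of the columns, whereas the derivation of~\eqref{eq:factor} uses only their symmetry. The proof of Theorem~\ref{thm:osga} therefore gives the following.

\begin{corollary}
Let $X$ be as in Theorem~\ref{thm:osga}. Let $\Phi$ be any random matrix with $\E\|\Phi\|_F^4<\infty$ whose law is preserved by~\eqref{eq:swap} for all $i\neq j$ and $s=\pm1$. If $\Prob(\Phi_1=\pm\Phi_2)<1$, then almost surely OSGA returns $\anom$ for all large $T$. Otherwise, almost surely, $\xi_1=\cdots=\xi_N$ for every $T$.
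\end{corollary}

For example, independent random signs work exactly when $M\geq2$. A uniformly random matrix with orthonormal rows, whose columns are dependent, works for all $1\leq M\leq N$.

\begin{proof}
The columns are exchangeable, so each pair of distinct columns has the law of $(\Phi_1,\Phi_2)$. If $\Phi_1=\pm\Phi_2$ almost surely, all columns agree up to sign and all the statistics coincide. In the other case, the only step in the proof of Theorem~\ref{thm:osga} that needs attention is $\kappa>0$. By~\eqref{eq:factor},
\[
2\kappa=f(e_i)-f(e_j)=\E\big[\|\Phi_i\|^4+\|\Phi_j\|^4-2\langle\Phi_i,\Phi_j\rangle^2\big]
=\E\big\|\Phi_i\Phi_i^\tpos-\Phi_j\Phi_j^\tpos\big\|_F^2 .
\]
This is positive, since $aa^\tpos=bb^\tpos$ only when $a=\pm b$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have derived both detection guarantees of~\cite{DGH} from one observation: signal entries of equal magnitude receive equal expected scores. Because the scores are quadratic in the signal, these ties determine every expected difference of scores up to a constant, and the constant is positive. Like the original theorems, our statements are asymptotic in $T$. They do not replace the concentration arguments of~\cite{RMT1,RMT2}, which bound the number of time-steps needed for sparse signals.

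\section*{Appendix}
The table collects the symbols used above.
\begin{center}
\begin{tabular}{r|l}
$N$, $M$, $T$ & Signal length, measurements per time-step, number of time-steps\\
$\anom$, $K$ & Anomalous index set and its size\\
$X$, $x_t$ & Random signal and its copy at time $t$\\
$\Phi$, $\phi_t$ & Sensing matrix and its copy at time $t$, with columns $\Phi_n$, $\phi_{t,n}$\\
$y_t$ & Observation $\phi_tx_t$\\
$\xi_n$ & OSGA statistic of the index $n$\\
$\widehat{c}_T$ & TECC estimate of $\E[X]$\\
$f$, $\kappa$ & Expected difference of two scores, and its coefficient in~\eqref{eq:factor}\\
$e_n$, $I_N$ & Standard basis vector of $\R^N$, identity matrix\\
$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean and Frobenius norms
\end{tabular}
\end{center}

\end{document}
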